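# Maximum-Entropy Couplings and Log-Concavity of Momentum-Minimizing Density Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized momentum problem of Gutierrez Hernandez, Chen and Zhou joins two probability densities by minimizing mean squared acceleration plus a potential. Straight lines have no acceleration, so it is the potential that selects the coupling of the endpoints. We ask whether the entropy potential produces log-concave densities, at the times when it is charged, whenever both endpoints are log-concave. We prove that, in every dimension, this holds if and only if the entropy is charged at a single time. The positive part rests on a static theorem: among all couplings of given log-concave random vectors, one that maximizes the entropy of their sum has a log-concave sum. This extends the Cover–Zhang theorem from equal to arbitrary log-concave marginals. It also yields an affine-equivariant Minkowski addition of log-concave densities, with a Brunn–Minkowski concavity property.

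## 1 Introduction

Least-action principles are a standard way to interpolate between probability distributions. A basic test of an interpolation is whether it respects the shape of its endpoints. Wasserstein geodesics preserve log-concavity on the line; see [18] for history and recent extensions. In higher dimensions they do not: the geodesic between uniform measures on two convex sets can have nonconvex support [16].

Gutierrez Hernandez, Chen and Zhou [13, Section 4.3] propose the generalized momentum action

$$
\mathbb E\int_0^1|\ddot X_t|^2\,dt+\int_0^1F(\rho_t)\,dt,\qquad X_t\sim\rho_t ,
$$

with only $\rho_0$ and $\rho_1$ prescribed. Acceleration costs on path space go back to [3, 7]. With two marginals and $F=0$, every coupling is optimal [8, Proposition 4]. The potential therefore decides the coupling, however weak it is. We take $F$ to be the entropy potential of [13] and ask whether the resulting densities are log-concave. Since the algorithm of [13] evaluates $F$ by quadrature, we allow an arbitrary weighting of the times.

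For one time and straight trajectories, the problem is to maximize the entropy $h(Y_1+Y_2)$ over couplings of two given laws. Cover and Zhang [9] showed that, for equal marginals, $Y_1=Y_2$ is optimal exactly when the marginal is log-concave. Their argument extends to vectors [14] and to homothetic marginals [2]. Aras and Courtade [1] proved sharp lower bounds for the maximum and treated Gaussian marginals. As far as we know, the optimal sum was previously known to be log-concave only in cases where it can be written down.

Our method builds on the proof of Caffarelli's theorem by Fathi, Gozlan and Prod'homme [12], who alternate the Prékopa and Hölder inequalities inside a Schrödinger system. Here the kernel of the system is itself unknown. The proof has three steps.

**Step 1:** Add a mutual-information penalty with weight $r\in(0,1)$. The optimal density becomes proportional to $\Phi^r$, where $\Phi$ is a convolution of reweighted marginals.

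**Step 2:** Show that the equations for the weights preserve log-concavity. They involve $\Phi$ through the negative power $\Phi^{r-1}$, which is log-convex when $\Phi$ is log-concave.

**Step 3:** Take a fixed point and remove the penalty.

**Contributions.** (1) We prove that the maximum-entropy sum of any number of log-concave random vectors is log-concave (Theorem 1). (2) We determine exactly which time weightings make the momentum problem preserve log-concavity (Theorem 2). (3) We describe the optimal coupling (Theorem 3) and derive convex-order monotonicity and Brunn–Minkowski concavity of the maximal entropy (Corollary 1).

## 2 Background

### 2.1 Entropy and log-concave measures

For a square-integrable vector $Z\in\mathbb R^d$ with density $\rho$, write $h(Z)=h(\rho)=-\int\rho\log\rho$. Set $h(Z)=-\infty$ if there is no density. Relative entropy is denoted $D(\cdot\|\cdot)$. We use two groups of standard facts.

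**(F1)** We have $h(Z)\le\frac d2\log(2\pi e\,\mathbb E|Z|^2/d)$. Entropy is upper semicontinuous along weakly convergent sequences with bounded second moments [1, Lemma 10]. It is strictly concave in the law, where finite.

**(F2)** Log-concave probability measures have all moments. The class is closed under linear images, convolutions, log-concave reweighting and weak limits [5, 15]. An absolutely continuous one has density $e^{-U}$, with $U$ convex and lower semicontinuous, and $-\infty<\min U\le h\le\min U+d$ [4].

We write $\mu'\preceq\mu$ if $\int f\,d\mu'\le\int f\,d\mu$ for every convex $f$.

### 2.2 Generalized momentum problems

**Definition 1.** An **admissible path** is a random element $X$ of $H^2([0,1];\mathbb R^d)$ with $X_0\sim\rho_0$, $X_1\sim\rho_1$ and

$$
\mathcal K(X):=\tfrac12\,\mathbb E\int_0^1|\ddot X_t|^2dt<\infty .
$$

A **time weight** is a finite nonzero positive measure $\omega$ on $(0,1)$. The **action** is

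$$
\mathcal A_\omega(X)=\mathcal K(X)-\int h(X_t)\,\omega(dt).
$$

For $F(\rho)=\kappa_1\int\rho\log\rho$, the action of [13] is $2\mathcal A_\omega$ with $\omega=\frac{\kappa_1}2dt$. Applying the trapezoidal rule with $m$ steps to the potential gives $\omega=\frac{\kappa_1}{2m}\sum_{j=1}^{m-1}\delta_{j/m}$, up to an additive constant in the action. In law, admissible paths are the pushforward paths $T_t(z)$ of [13], with no restriction on the measurable maps $T_t$.

Put $A=-\ddot X$ and $g(t,u)=\min(t,u)\,(1-\max(t,u))$. Then

$$
X_t=(1-t)X_0+tX_1+\int_0^1g(t,u)A_u\,du. \tag{1}
$$

We also write $G(t,s)=\int_0^1g(t,u)g(s,u)\,du$, so that $G(t,t)=t^2(1-t)^2/3$.

For log-concave endpoint densities a minimizer exists, and its marginals $\rho_t$ are unique for $\omega$-almost every $t$ (Appendix B).

## 3 Log-Concave Densities via Maximum-Entropy Couplings

### 3.1 Reduction of the momentum problem to a static problem

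Given laws $\mu_1,\dots,\mu_n$ on $\mathbb R^d$ and $\sigma\ge0$, consider

$$
\inf_{Y_i\sim\mu_i,\ Z\in L^2}J_\sigma(Y,Z),\qquad 
J_\sigma(Y,Z)=\frac{\mathbb E|N|^2}{2\sigma}-h(Z),\qquad N=Z-\sum_{i=1}^nY_i. \tag{2}
$$

For $\sigma=0$ we impose $N=0$ and drop the first term. The problem is then to maximize the entropy of the sum.

Let $\omega=\kappa\delta_\tau$, and set $Y_1=(1-\tau)X_0$, $Y_2=\tau X_1$ and $Z=X_\tau$. By (1) and Cauchy–Schwarz, $\int|A_u|^2du\ge|N|^2/G(\tau,\tau)$, with equality for $A_u=g(\tau,u)N/G(\tau,\tau)$. Minimizing $\mathcal A_\omega/\kappa$ is therefore problem (2) with $\sigma=\kappa G(\tau,\tau)$.

The next theorem is proved in Appendix A.

**Theorem 1.** *Let $\mu_1,\dots,\mu_n$ be log-concave probability measures on $\mathbb R^d$, and let $\sigma\ge0$. If $\sigma=0$, assume that $\mu_1*\dots*\mu_n$ has a density. Then (2) has a minimizer. The law of $Z$ is the same for all minimizers, and it has a log-concave density.*

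The marginals may be degenerate. The theorem thus covers sums $\sum L_iY_i$ of linear images, as in the entropic reverse Brascamp–Lieb inequalities [1]. For $n=1$ and $\sigma>0$, problem (2) is a Wasserstein proximal step for the heat equation.

One might expect the conclusion to survive when the entropy is charged at several times. It never does, even on the line.

**Theorem 2.** *Fix $d\ge1$ and a time weight $\omega$. The following are equivalent.*

1. *For all log-concave densities $\rho_0,\rho_1$ on $\mathbb R^d$, the minimizing density $\rho_t$ is log-concave for $\omega$-almost every $t$.*
2. *The measure $\omega$ is concentrated at one point.*

That (2) implies (1) is Theorem 1 together with the reduction above. The converse is proved in Appendix D. Its counterexample joins a truncated exponential law to a narrow uniform law.

### 3.2 The optimal coupling

At a single time, each endpoint is coupled by optimal transport to the negative score of the intermediate density. The proofs for this subsection and the next are in Appendix C.

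**Theorem 3.** *Let $\rho_0,\rho_1$ be log-concave densities, and let $X$ minimize $\mathcal A_{\kappa\delta_\tau}$. Write $\rho_\tau=e^{-U}$ and $P=\nabla U(X_\tau)$. There are convex functions $\phi_0,\phi_1$ such that, almost surely,*

$$
P=\nabla\phi_0(X_0)=\nabla\phi_1(X_1),\qquad X_t=(1-t)X_0+tX_1+\kappa G(t,\tau)P .
$$

*If $U$ is strictly convex, the minimizer is unique in law and is a flow: outside a null set of trajectories, two trajectories that meet at some time coincide.*

### 3.3 An entropic Minkowski addition

For $\sigma=0$, denote the optimal density by $\boxplus(\mu_1,\dots,\mu_n)$. An invertible linear map changes entropy by a constant, so $\boxplus$ commutes with such maps. Translations of the marginals add.

**Corollary 1.** *Let $\mu_1,\dots,\mu_n$ have log-concave densities, and let $\rho=\boxplus(\mu_1,\dots,\mu_n)$.*

*(a) The support of $\rho$ is the closure of the Minkowski sum of the supports of the $\mu_i$.*

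*(b) If $Y_i'\sim\mu_i'\preceq\mu_i$ are coupled in any way, then $h(\sum Y_i')\le h(\rho)$.*

*(c) The function*

$$
M(a)=\max_{Y_i\sim\mu_i}\exp\Big(\tfrac1d\,h\Big(\sum_ia_iY_i\Big)\Big)
$$

*is concave on $(0,\infty)^n$.*

Part (c) is the entropic counterpart of the concavity of $|\sum a_iK_i|^{1/d}$ for convex bodies $K_i$. As with sets, it does not follow from the Brunn–Minkowski inequality alone; see Section 4.3.

## 4 Examples

### 4.1 Gaussian marginals

Let $\mu_i=\mathcal N(0,\Sigma_i)$ for $i=1,2$, and let $\sigma=0$. After a linear change of variables, $\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(\beta_j^2)$ with $\beta_j>0$. Subadditivity and (F1) give

$$
h(Z)\le\sum_j\tfrac12\log\big(2\pi e(1+\beta_j)^2\big),
$$

with equality for $Y_2=\operatorname{diag}(\beta_j)Y_1$. In the original coordinates, $Y_2=(\Sigma_2\Sigma_1^{-1})^{1/2}Y_1$. This is the Brenier map only when the covariances commute.

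### 4.2 Kinetic energy in place of acceleration

With $\dot X$ in place of $\ddot X$, even the single-time statement fails. Take the uniform endpoints of [16] and a time $\tau$ at which their Wasserstein geodesic has nonconvex support. That geodesic has finite entropy and uniquely minimizes the kinetic energy. Hence the minimizing densities at time $\tau$ converge weakly to it as $\kappa\to0$. By (F2), they are not log-concave for small $\kappa$.

### 4.3 Bimodal marginals

Let $\mu_1=\mu_2$ be uniform on $[0,\varepsilon]\cup[1,1+\varepsilon]$, with $\varepsilon<1/3$. Choose the intervals containing $Y_1$ and $Y_2$ independently, and use the same offset in both. This gives $M(1,2),M(2,1)\ge12\varepsilon$. The length of the sumset gives $M(3,3)\le18\varepsilon$. Since $M$ is homogeneous of degree one, it is not concave.

## 5 Limitations

Our results concern minimizers over all random paths. We do not prove that the same infimum is attained, or approached, by flows of diffeomorphisms. The flow statement in Theorem 3 is conditional, since we do not know whether strictly log-concave endpoints force $U$ to be strictly convex. The positive part of Theorem 2 concerns the time $\tau$ only. Obstacles, interactions and Fisher information are not treated.

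## 6 Conclusions

In the generalized momentum problem, an entropy charged at one time selects a coupling whose density at that time inherits log-concavity from the endpoints. Every other time weighting, including the continuous one, can destroy it. The static theorem behind the positive case gives an affine-equivariant addition of log-concave densities that lifts the Minkowski addition of their supports.

## A Log-concavity in the static problem

For a competitor $(Y',Z')$ in (2), write $\mu=\mu_1\otimes\dots\otimes\mu_n$ and

$$
I(Y',Z')=D\big(\operatorname{law}(Y',Z')\,\big\|\,\mu\otimes\operatorname{law}(Z')\big).
$$

**Lemma 1.** *Let the $\mu_i$ be log-concave and supported in $B=\{|x|\le R\}$. Let $\sigma>0$ and $0<r<1$. There is a competitor $(Y,Z)$, with $Z$ log-concave, such that every competitor $(Y',Z')$ satisfies*

$$
J_\sigma(Y,Z)\le J_\sigma(Y',Z')+rI(Y',Z').
$$

*Proof.* **The fixed point.** Put $s=r\sigma$ and $\chi(z)=e^{-|z|^2/2s}$. Given continuous convex functions $u=(u_1,\dots,u_n)$ on $B$, let $\nu_i$ be the probability measure proportional to $e^{-u_i}\mu_i$. Set

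$$
\Phi=\chi*\nu_1*\dots*\nu_n ,
$$

and let $\Phi_i$ be the same convolution with $\nu_i$ omitted. Define

$$
\Psi_i(x)=\int\Phi(x+y)^{r-1}\Phi_i(y)\,dy,\qquad(\mathcal Su)_i=\log\Psi_i-\log\Psi_i(0).
$$

Both $\Phi(z)$ and $\Phi_i(z)$ lie between $e^{-(|z|+nR)^2/2s}$ and $e^{-(|z|^2-2nR|z|)/2s}$. Also $|\nabla\log\Phi(z)|\le(|z|+nR)/s$. For $x\in B$, the integrand of $\Psi_i$ and its $x$-gradient are therefore bounded by

$$
Ce^{-r|y|^2/2s+C|y|},
$$

with $C$ independent of $u$. Since $\Phi\le1$, we have $\Psi_i\ge\int\chi$. Thus $(\mathcal Su)_i$ is $L$-Lipschitz on $B$, with $L$ independent of $u$. By dominated convergence, $\mathcal S$ is continuous in the uniform norm.

By (F2), $\Phi$ is log-concave, so $\Phi^{r-1}$ is log-convex. By Hölder's inequality, a mixture of log-convex functions is log-convex. Hence $(\mathcal Su)_i$ is convex.

The $n$-tuples of convex $L$-Lipschitz functions on $B$ that vanish at $0$ form a compact convex set, and $\mathcal S$ maps it into itself. Schauder's theorem gives $u=\mathcal Su$.

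**The coupling.** For this $u$, put $c=1/\int\Phi^r$ and let $(Y,Z)$ have the law

$$
c\,\Phi(z)^{r-1}\chi\Big(z-\sum_iy_i\Big)\,\nu_1(dy_1)\cdots\nu_n(dy_n)\,dz .
$$

The density of $Z$ is $\rho=c\Phi^r$, which is log-concave. The law of $Y_i$ is $c\Psi_i\nu_i$. Since $\Psi_i$ is proportional to $e^{u_i}$ on $B$, this law is proportional to $\mu_i$, and hence equal to it.

**The comparison.** Put

$$
q(y,z)=\frac{\chi(z-\sum_iy_i)}{\Phi(z)}\prod_i\frac{d\nu_i}{d\mu_i}(y_i).
$$

Then $\int q(y,z)\,\mu(dy)=1$ for every $z$, and $(Y,Z)$ has law $q\,(\mu\otimes\rho)$. The powers of $\Phi$ cancel in the identity

$$
\frac{|z-\sum_iy_i|^2}{2\sigma}+\log\rho(z)+r\log q(y,z)=\text{const}-r\sum_iu_i(y_i).
$$

Each term grows at most quadratically. The right side has the same expectation $m$ under every competitor.

Under $(Y,Z)$ we get $m=J_\sigma(Y,Z)+rI(Y,Z)\ge J_\sigma(Y,Z)$. Under $(Y',Z')$, nonnegativity of relative entropy gives

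$$
\mathbb E\log\rho(Z')\le-h(Z'),\qquad\mathbb E\log q(Y',Z')\le I(Y',Z').
$$

Thus $m\le J_\sigma(Y',Z')+rI(Y',Z')$. ∎

*Proof of Theorem 1.* The infimum is below $+\infty$: take independent $Y_i$, and add an independent Gaussian $N$ if $\sigma>0$.

We first record a compactness statement. Suppose that $\sigma_k\to\sigma$, that $\operatorname{law}(Y_i^k)\to\mu_i$ in $W_2$, and that $J_{\sigma_k}(Y^k,Z^k)$ is bounded above. By (F1), $\mathbb E|N^k|^2\le C\sigma_k$. A subsequence then converges in law to a competitor, which has $N=0$ if $\sigma=0$. By (F1) again, its value $J_\sigma$ is at most $\limsup_k J_{\sigma_k}(Y^k,Z^k)$.

In particular, a minimizer $(Y,Z)$ exists. Mixing two minimizers and using strict concavity of $h$ shows that the law of $Z$ is unique.

We now combine truncation with the block approximation of [6]. For large $k$, let $\mu_i^k$ be $\mu_i$ conditioned on $B_k=\{|x|\le k\}$. Partition $B_k$ into finitely many Borel cells of diameter at most $1/k$. Given $(Y,Z)$, draw the $Y_i^k$ independently, as follows:

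- if $Y_i\in B_k$, draw from $\mu_i$ conditioned on the cell containing $Y_i$;
- otherwise, draw from $\mu_i^k$.

Then $Y_i^k\sim\mu_i^k$ and $\varepsilon_k:=\sum_i\|Y_i^k-Y_i\|_{L^2}\to0$. The conditional law of $Y^k$ given $Z$ has a uniformly bounded density with respect to $\bigotimes_i\mu_i^k$. So $I(Y^k,Z)<\infty$, with $I$ taken relative to the marginals $\mu_i^k$.

Put $\sigma_k=\sigma+\varepsilon_k+1/k$. Cauchy–Schwarz gives

$$
\frac{(\|N\|_{L^2}+\varepsilon_k)^2}{\sigma_k}\le\frac{\|N\|_{L^2}^2}{\sigma}+\varepsilon_k ,
$$

where the first term on the right is absent if $\sigma=0$. Hence $J_{\sigma_k}(Y^k,Z)\le J_\sigma(Y,Z)+\varepsilon_k/2$.

Apply Lemma 1 to the $\mu_i^k$ and $\sigma_k$, with $r$ so small that $rI(Y^k,Z)\le1/k$. This gives competitors $(\tilde Y^k,\tilde Z^k)$ with $\tilde Z^k$ log-concave and

$$
J_{\sigma_k}(\tilde Y^k,\tilde Z^k)\le J_\sigma(Y,Z)+o(1).
$$

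By compactness, a subsequence converges to a minimizer. Its last marginal is log-concave by (F2), and it has a density because its entropy is finite. ∎

## B Minimizers and their linearization

**Lemma 2.** *Let $\rho_0,\rho_1$ be log-concave densities.*

*(a) The action has a minimizer $X$, with finite value. Every admissible $X'$, with marginals $\rho'_t$, satisfies*

$$
\int D(\rho_t'\|\rho_t)\,\omega(dt)\le\mathcal A_\omega(X')-\mathcal A_\omega(X).
$$

*In particular, $\rho_t$ is unique for $\omega$-almost every $t$.*

*(b) Suppose that $\rho_t=e^{-U_t}$ is log-concave for $\omega$-almost every $t$. Then every admissible $X'$ satisfies*

$$
\int\big(\mathbb EU_t(X_t')-\mathbb EU_t(X_t)\big)\,\omega(dt)\le\mathcal K(X')-\mathcal K(X). \tag{3}
$$

*For $\omega$-almost every $t$, the function $U_t$ is finite with polynomial growth, and $\nabla U_t(X_t)\in L^2$.*

*(c) In the setting of Corollary 1, with $\rho=e^{-U}$, every coupling $Y'$ of the $\mu_i$ satisfies $\mathbb EU(\sum Y_i')\le h(\rho)$.*

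*Proof.* Take an admissible $X'$ and a cubic grid of mesh $\eta$. Resample $X_0'$ and $X_1'$ independently, from $\rho_0$ and $\rho_1$ conditioned on their cubes. Keep the acceleration, and call the resulting path $X^\eta$. It is admissible, with $\mathcal K(X^\eta)=\mathcal K(X')$ and $|X_t^\eta-X_t'|\le\eta\sqrt d$.

Conditioning on $X'$ and $X_1^\eta$ gives

$$
h(X_t^\eta)\ge d\log(1-t)+h(\rho_0)-H_0,
$$

where $H_0<\infty$ is the discrete entropy of the cube containing $X'_0$. A symmetric bound holds for the other endpoint. So $h(X_t^\eta)$ is bounded below uniformly in $t$, and $X^\eta$ has finite action.

(a) By (1), $\sup_t\mathbb E|X_t|^2\le C(1+\mathcal K(X))$. With (F1), this shows that the infimum is finite and that $\mathcal K$ is bounded along minimizing sequences. Such sequences are tight in $C([0,1];\mathbb R^d)$. Lower semicontinuity of $\mathcal K$, (F1) and Fatou's lemma give a minimizer.

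The inequality follows by Csiszár's argument [10]. We may assume that $X'$ has finite action. For $\rho_t^\varepsilon=(1-\varepsilon)\rho_t+\varepsilon\rho_t'$,

$$
h(\rho_t^\varepsilon)\ge(1-\varepsilon)h(\rho_t)+\varepsilon h(\rho_t')+\varepsilon D(\rho_t'\|\rho_t^\varepsilon).
$$

Comparing $X$ with the corresponding mixture of path laws gives

$$
\int D(\rho_t'\|\rho_t^\varepsilon)\,\omega(dt)\le\mathcal A_\omega(X')-\mathcal A_\omega(X).
$$

Let $\varepsilon\to0$, using lower semicontinuity of $D$ and Fatou's lemma.

(b) We have $D(\operatorname{law}(X^\eta_t)\|\rho_t)=\mathbb EU_t(X_t^\eta)-h(X_t^\eta)$ and $\mathbb EU_t(X_t)=h(X_t)$. So (a) gives (3) for $X^\eta$. Now let $\eta\to0$. Fatou's lemma applies because $U_t$ is lower semicontinuous and is bounded below by the $\omega$-integrable function $h(\rho_t)-d$.

Next apply (3) to $X_t'=X_t+t(1-t)\xi$, where $\xi$ is independent of $X$ and has density proportional to $(1+|x|)^{-d-3}$. The density of $X_t'$ is at least $c_t(1+|x|)^{-d-3}$ with $c_t>0$. Hence, for $\omega$-almost every $t$,

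$$
\int U_t^+(x)(1+|x|)^{-d-3}dx<\infty .
$$

A convex function is at most its average over a unit ball centered at the same point. Thus $U_t$ has polynomial growth, and by convexity so does $\nabla U_t$. Since $X_t$ has all moments, $\nabla U_t(X_t)\in L^2$.

(c) Resample $Y_1'$ within its cube, so that the sum has finite entropy. The mixture argument in (a) gives the claim for this coupling. Then let $\eta\to0$ as in (b). ∎

## C The optimal coupling and Minkowski addition

*Proof of Theorem 3.* Let $X'$ be any admissible path on an extension of the probability space of $X$. By convexity, $U(X_\tau')-U(X_\tau)\ge P\cdot(X_\tau'-X_\tau)$. By (1) and (3), the choice $X'=X$ therefore maximizes

$$
\kappa(1-\tau)\,\mathbb E[P\cdot X_0']+\kappa\tau\,\mathbb E[P\cdot X_1']+\mathbb E\int_0^1\Big(\kappa g(\tau,u)P\cdot A_u'-\tfrac12|A_u'|^2\Big)du .
$$

The three terms can be optimized separately. The last gives $A_u=\kappa g(\tau,u)P$, and hence the formula for $X_t$. The first two say that $(X_0,P)$ and $(X_1,P)$ are optimal couplings for the quadratic cost. By Brenier's theorem [11], these couplings are unique and have the form $P=\nabla\phi_i(X_i)$.

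Suppose that $U$ is strictly convex. Given $X$, draw $X_0'$ from the conditional law of $X_0$ given $P$, and keep $X_1$ and $A$. Then $\mathbb E[P\cdot(X_\tau'-X_\tau)]=0$, so (3) gives

$$
\mathbb E\big[U(X_\tau')-U(X_\tau)-P\cdot(X_\tau'-X_\tau)\big]\le0 .
$$

Strict convexity forces $X_0'=X_0$ almost surely. Thus $X_0$ is a function of $P$. The same holds for $X_1$, and hence for the whole trajectory. The laws of $P$, $(X_0,P)$ and $(X_1,P)$ are unique, so the law of $X$ is unique.

Finally, suppose that two trajectories $X,\tilde X$ meet at time $t$. If $t\in\{0,1\}$, then $P=\tilde P$. Otherwise, monotonicity of $\nabla\phi_0$ and $\nabla\phi_1$ gives

$$
0=(X_t-\tilde X_t)\cdot(P-\tilde P)\ge\kappa G(t,\tau)|P-\tilde P|^2 .
$$

In both cases $P=\tilde P$, so the trajectories coincide. ∎

*Proof of Corollary 1.* (a) The support of any sum lies in the closed Minkowski sum of the supports. The independent sum has exactly that support. By Lemma 2(c), it lies in $\{U<\infty\}$ almost surely.

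(b) By Strassen's theorem [17], there are martingale kernels carrying $\mu_i'$ to $\mu_i$. Apply them independently to obtain $Y_i''\sim\mu_i$ with $\mathbb E[Y_i''\mid Y']=Y_i'$. Nonnegativity of relative entropy, convexity of $U$ and Lemma 2(c) give

$$
h\Big(\sum Y_i'\Big)\le\mathbb EU\Big(\sum Y_i'\Big)\le\mathbb EU\Big(\sum Y_i''\Big)\le h(\rho).
$$

(c) Let $Z=\sum a_iY_i$ and $Z'=\sum b_iY_i'$ attain $M(a)$ and $M(b)$. Any two laws with finite entropy and second moment admit a coupling with

$$
e^{h(Z+Z')/d}\ge e^{h(Z)/d}+e^{h(Z')/d};
$$

see [1, Corollary 3 and Example 6]. Glue this coupling to those of $Y$ and $Y'$. By convexity, the law of $a_iY_i+b_iY_i'$ is below that of $(a_i+b_i)Y_i$ in the order $\preceq$. Part (b) gives

$$
M(a+b)\ge e^{h(Z+Z')/d}\ge M(a)+M(b).
$$

Since $M$ is homogeneous of degree one, it is concave. ∎

## D Failure of log-concavity for two or more times

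We complete the proof of Theorem 2. Suppose that $\omega$ is not concentrated at one point.

It suffices to treat $d=1$. For endpoints $\rho_0^{\otimes d},\rho_1^{\otimes d}$, subadditivity of entropy gives $\mathcal A_\omega(X)\ge\sum_j\mathcal A_\omega(X^j)$, with equality for independent coordinates. So each coordinate of a minimizer is a one-dimensional minimizer, and it inherits log-concavity by (F2).

Choose compact intervals $T_1,T_2\subset(0,1)$ of positive $\omega$-measure, with $\max T_1<t_2:=\min T_2$. We have

$$
u(1-u)s(1-s)\le g(s,u)\le s(1-s),\qquad\frac{g(t,u)}{1-t}=\min\Big\{u,\frac{t(1-u)}{1-t}\Big\}.
$$

The last expression is nondecreasing in $t$, and strictly increasing while $t<u$. Integrating in $u$ gives a constant $\gamma\in(0,1)$ such that

$$
\frac t{30}\,s(1-s)\le\frac{G(t,s)}{1-t}\le s(1-s)\qquad(0<s,t<1), \tag{4}
$$

$$
\frac{G(t',s)}{1-t'}-\frac{G(t,s)}{1-t}\ge\gamma\,s(1-s)\qquad(t\in T_1,\ t'\in T_2). \tag{5}
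$$

**The endpoints.** The parameters $a,\Lambda,\varepsilon>0$ are fixed in Step 3. Let $\rho_0$ be the law of $a$ times a standard exponential variable conditioned to be at most $\log(1+e^\Lambda)$. Let $\rho_1$ be uniform on $[-a\varepsilon,a\varepsilon]$. Both are log-concave. For a minimizer $X$ we can write $X_0=az_0(E)$, where $E$ is standard exponential and

$$
z_0(0)=0,\qquad z_0'(\lambda)=\frac1{1+e^{\lambda-\Lambda}} .
$$

Assume, for a contradiction, that $\rho_t=e^{-U_t}$ is log-concave for $\omega$-almost every $t$. Below we discard $\omega$-null sets of times without comment. Put $P_t=U_t'(X_t)$. Lemma 2(b) and integration by parts give $\mathbb EP_t=0$ and $\mathbb E[P_tX_t]=1$.

**Step 1: Monotonicity of the scores.** For a real random variable $V$, let $V^\uparrow$ be the nondecreasing function of $E$ that has the law of $V$. The rearrangement inequality gives $\mathbb E[VV']\le\mathbb E[V^\uparrow V'^\uparrow]$ for $V,V'\in L^2$. When $V'=X_0$, equality forces $V=V^\uparrow$, by uniqueness of the optimal coupling.

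Define $\tilde X$ by (1) from $X_0$, $X_1^\uparrow$ and $A_u^\uparrow$. It is admissible, and $\mathcal K(\tilde X)=\mathcal K(X)$. With $U_t^*$ the convex conjugate,

$$
U_t(\tilde X_t)\ge P_t^\uparrow\tilde X_t-U_t^*(P_t^\uparrow),\qquad U_t(X_t)=P_tX_t-U_t^*(P_t).
$$

The coefficients in (1) are nonnegative, so

$$
\mathbb EU_t(\tilde X_t)-\mathbb EU_t(X_t)\ \ge\ \mathbb E[P_t^\uparrow\tilde X_t]-\mathbb E[P_tX_t]\ \ge\ (1-t)\,\mathbb E[(P_t^\uparrow-P_t)X_0]\ \ge\ 0 .
$$

By (3), all of these are equalities. Thus $P_t=P_t^\uparrow$. Nondecreasing functions of $E$ are nonnegatively correlated, so we also get

$$
1=\mathbb E[P_t\tilde X_t]\ge(1-t)\,\mathbb E[P_tX_0]. \tag{6}
$$

Write $X_t^\uparrow=az_t(E)$. Differentiate $\mathbb P(X_t>az_t(\lambda))=e^{-\lambda}$ and use $\rho_t(x)=\int_x^\infty U_t'\rho_t$. For $\lambda>0$ this gives

$$
R_t(\lambda):=\frac1{z_t'(\lambda)}=a\,\mathbb E[P_t\mid E>\lambda].
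$$

The function $R_t$ is positive and nondecreasing. Since $\mathbb E[P_tX_0]=\int_0^\infty z_0'(v)e^{-v}R_t(v)\,dv$, inequality (6) yields

$$
(1-t)R_t(\lambda)\le C_\Lambda(\lambda):=\Big(\int_\lambda^\infty z_0'(v)e^{-v}dv\Big)^{-1}. \tag{7}
$$

**Step 2: An equation for the tails.** The variable $P_s$ is centered and nondecreasing in $E$. Its first absolute moment is at most twice its mean distance from a median, so

$$
\mathbb E|P_s|\le4\,\mathbb E[P_s1_{E>\log2}]=\frac2aR_s(\log2).
$$

By (4) and (7), $\int G(t,s)\,\mathbb E|P_s|\,\omega(ds)<\infty$.

Fix $t$ and a bounded random variable $\zeta$. Apply (3) to $X_s'=X_s+\beta\zeta G(t,s)$, and use $U_s(X_s')-U_s(X_s)\ge P_s(X_s'-X_s)$. Divide by $|\beta|$ and let $\beta\to0$ from both sides. As $\zeta$ is arbitrary, we obtain

$$
X_t=(1-t)X_0+tX_1+\int G(t,s)P_s\,\omega(ds)\quad\text{almost surely.}
$$

So $X_t-tX_1$ is a nondecreasing function of $E$. It lies within $a\varepsilon$ of $X_t$, and therefore within $a\varepsilon$ of $X_t^\uparrow$. Conditioning on $E>\lambda$ gives

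$$
\Big|\mathbb Ez_t(\lambda+E)-(1-t)\,\mathbb Ez_0(\lambda+E)-a^{-2}\int G(t,s)R_s(\lambda)\,\omega(ds)\Big|\le\varepsilon .
$$

Write $\Delta f(\lambda)=f(\lambda+1)-f(\lambda)$. Let $S$ be the sum of $E$ and an independent uniform variable on $[0,1]$. Define

$$
Q_t(\lambda)=\frac1{1-t}\,\mathbb E\frac1{R_t(\lambda+S)},\qquad b(x)=\mathbb E\frac1{1+e^{x+S}},
$$

$$
W_t(\lambda)=\frac1{a^2}\int\frac{G(t,s)}{1-t}\,\Delta R_s(\lambda)\,\omega(ds),\qquad H(\lambda)=\int s(1-s)R_s(\lambda)\,\omega(ds).
$$

Taking increments in the previous inequality gives

$$
|Q_t(\lambda)-b(\lambda-\Lambda)-W_t(\lambda)|\le\frac{2\varepsilon}{1-t}. \tag{8}
$$

Here $0<b<1$, $b(-\infty)=1$ and $b(0)\le1/2$. The function $Q_t$ is nonincreasing, and $(1-t)R_t\le1/Q_t$. Since $\Delta R_s\ge0$, (4) and (5) give

$$
0\le\frac t{30}\,\Delta H\le a^2W_t\le\Delta H,\qquad\text{and}\qquad W_t\le(1-\gamma)W_{t'}\ \text{ for }t\in T_1,\ t'\in T_2. \tag{9}
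$$

We will contradict the last inequality at $\lambda=\Lambda$.

**Step 3: The contradiction.** Put $\eta=\gamma/16$, and write $|\omega|$ for the total mass of $\omega$. Choose, in this order:

- an integer $k\ge1$ with $b(-k)\ge1-\eta$;
- $a>0$ with $60a^2(k+3)<\eta\,t_2\int_{T_1}t(1-t)\,\omega(dt)$;
- an integer $\ell$ with $(\ell-1)a^2\eta\ge2|\omega|+1$, and then $\Lambda=\ell+k$;
- $\varepsilon>0$ with $2\varepsilon/(1-t)\le\eta$ on $T_1\cup T_2$ and $C_\Lambda(\ell)\,\omega((1-8\varepsilon,1))\le1$.

For $s\le1-8\varepsilon$, (8) gives $Q_s(\ell)\ge1-\eta-\frac14\ge\frac12$, so $(1-s)R_s(\ell)\le2$. Using (7) for the remaining $s$, we get $H(\ell)\le2|\omega|+1$. Hence $\Delta H(j)\le a^2\eta$ for some integer $j\in[1,\ell-1]$. By (8), (9) and the monotonicity of $Q_t$,

$$
Q_t(\lambda)\le Q_t(j)\le1+2\eta\qquad(\lambda\ge\ell,\ t\in T_1\cup T_2). \tag{10}
$$

Fix $t'\in T_2$. For $\lambda\ge\ell$, (8) and (10) give $W_{t'}(\lambda)\le2$, and so $\Delta H(\lambda)\le60a^2/t_2$. Since $H$ is nondecreasing and $\mathbb ES=3/2$,

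$$
\mathbb EH(\Lambda+S)-H(\ell)\le\frac{60a^2(k+3)}{t_2}<\eta\int_{T_1}t(1-t)\,\omega(dt).
$$

It follows that $\mathbb ER_t(\Lambda+S)\le R_t(\ell)+\eta$ on a subset of $T_1$ of positive $\omega$-measure. Fix $t$ in this subset. By (8), $Q_t(\ell)\ge1-2\eta$, so $(1-t)R_t(\ell)\le1/(1-2\eta)$. Jensen's inequality gives

$$
Q_t(\Lambda)\ge\Big(\frac1{1-2\eta}+\eta\Big)^{-1}\ge1-3\eta. \tag{11}
$$

Put $c_0=1-b(0)\ge1/2$. At $\lambda=\Lambda$, inequalities (8)–(11) give

$$
c_0-4\eta\ \le\ W_t(\Lambda)\ \le\ (1-\gamma)W_{t'}(\Lambda)\ \le\ (1-\gamma)(c_0+3\eta).
$$

Thus $\gamma/2\le\gamma c_0\le7\eta=7\gamma/16$, a contradiction. So $\rho_t$ fails to be log-concave on a set of times of positive $\omega$-measure. ∎
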